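# Source-Channel Matching without a Cost Constraint for the Binary Symmetric Markov Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary Symmetric Markov Source BSMS(p) at Hamming distortion $D$ is known to be matched, uncoded, to a Binary State Symmetric Channel whose average input cost is held at a prescribed value. This paper asks what a zero-delay code with feedback can gain once the cost constraint is removed. For $0<p,D<1/2$ and a system started in steady state, we show that it gains nothing in average distortion at any blocklength, although the capacity may exceed the entropy rate of the source. For excess distortion thresholds in a neighbourhood of $D$, it saves at most a bounded number of errors. This determines the minimum excess distortion at fixed probability up to $O(1/n)$, and the minimum excess distortion probability just above $D$ up to a constant factor. Above an explicit threshold, smaller than $1/2$, coding does improve the exponent.

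## I. Introduction

This paper concerns the optimality of uncoded transmission among symbol-by-symbol codes, that is, codes with memory and feedback but no delay. Kourtellaris, Stavrou and Charalambous [1] showed that the optimal nonanticipative reproduction distribution of the BSMS(p) is a Binary State Symmetric Channel (BSSC). When the average input cost of this channel *equals* a certain value $m$, its capacity equals the nonanticipative Rate Distortion Function (RDF) $R^{na}(D)$. We ask whether the cost constraint is needed, and whether the uncoded system attains the minimum excess distortion $D^o(n,\epsilon,P)$ defined in [1].

For memoryless systems, matching is characterized in [2]. Kostina and Verdú [3] show that matched symbol-by-symbol codes also achieve the optimal dispersion. For Markov sources, Walrand and Varaiya [4] show that encoding is useless, in average distortion, over a class of symmetric channels with feedback. For the pair considered here, [1] and [5] bound the excess distortion probability of the uncoded system and compute its exponent. We know of no corresponding converse.

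There are two obstacles.

i) Without the equality constraint, the bound $R^{na}\le C$ can be vacuous. For $p=D=0.01$ we have $m=0.9802$, and the capacity formula of [1], [6] gives $0.31$ bit at the smaller cost $1/2$. The entropy rate of the source is only $0.081$ bit.

ii) Through feedback, the encoder knows how many errors have occurred, and it can adapt to this number. A bound on average distortion does not control such codes.

Starting the system in steady state, we obtain the following results.

1. A converse based on the Bhattacharyya coefficient is tight for the matched BSSC. It shows that uncoded transmission minimizes the error probability of every symbol, with no cost constraint (Theorem III.1).
2. At every blocklength, uncoded transmission minimizes the expectation of every increasing function of the number of errors whose increments vary slowly enough (Theorem IV.1).
3. For thresholds near $D$, no code saves more than a constant number of errors (Theorem V.2). Hence, for fixed $\epsilon\in(0,1)$ and any cost budget $P\ge m$,
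$$D^o(n,\epsilon,P)=D+\sqrt{V/n}\;Q^{-1}(\epsilon)+O(1/n),$$
where $Q$ is the Gaussian tail function and
$$V=D(1-D)\Big(1+\frac{2(1-2p)^2D(1-D)}{p(1-p)}\Big).$$
4. For thresholds between an explicit $d_c<1/2$ and $1$, a feedback code has a strictly better exponent than the uncoded system (Theorem V.4).

## II. Symbol-by-Symbol Codes for the Matched Pair

Fix $0<p<1/2$ and $0<D<1/2$. Logarithms are natural. Put
$$m=(1-p)(1-D)+pD,\quad \alpha=\frac{(1-p)(1-D)}{m},\quad \beta=\frac{p(1-D)}{1-m},\quad \rho^2=\frac{D(1-D)}{m(1-m)}.$$
Since $D<1-m<1/2$, we have $0<\rho<1$.

**Definition II.1.** (Source) The BSMS(p) is a binary sequence $X_0,X_1,\dots$ that changes its value with probability $p$ at each step, independently of the past of the system. Its transition matrix is denoted by $\Pi$.

**Definition II.2.** (Matched Channel) The input $A_i$ and output $B_i$ are binary. Write $\sigma_i=A_i\oplus B_{i-1}$ and $U_i=B_i\oplus B_{i-1}$. Then $U_i$ is the output of a memoryless channel $W$ with input $\sigma_i$, where $W(0|0)=\alpha$ and $W(1|1)=\beta$. The cost of the $i$th use is $1\{\sigma_i=0\}$.

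The two rows of $W$ have Bhattacharyya coefficient
$$\sqrt{\alpha(1-\beta)}+\sqrt{(1-\alpha)\beta}=(1-p)\rho+p\rho=\rho. \tag{1}$$

**Definition II.3.** (Symbol-by-Symbol Code) A code consists of encoders $P_{A_i|A^{i-1},B^{i-1},X^i}$ and binary decoders $P_{Y_i|Y^{i-1},B^i}$, for $1\le i\le n$. Its errors are $E_i=X_i\oplus Y_i$, and $S_i=E_1+\dots+E_i$.

Unless stated otherwise, the system starts in *steady state*: $X_0$ is uniform, and $Y_0=B_0$ is $X_0$ passed through a binary symmetric channel with crossover probability $D$. The proofs also use *deterministic starts*, in which $(X_0,B_0,Y_0)$ is an arbitrary fixed triple.

**Definition II.4.** (Minimum Excess Distortion [1]) $D^o(n,\epsilon,P)$ is the infimum of the $d$ for which some code with expected cost at most $nP$ has $\mathbb P\{S_n>nd\}\le\epsilon$. Taking $P=1$ removes the constraint.

Our converses ignore the cost and are linear in the law of the system. By conditioning on the randomization of the code, it suffices to prove them for deterministic codes. For these, $Y_i$ is a function of $B^i$.

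The *uncoded system* has $A_i=X_i$ and $Y_i=B_i$. Its errors form a Markov chain with $\mathbb P\{E_i=1\mid E_{i-1}=e\}=r_e$, where
$$r_0=(1-p)(1-\alpha)+p(1-\beta),\qquad r_1=p(1-\alpha)+(1-p)(1-\beta).$$
Substitution gives
$$\kappa:=r_1-r_0=(1-2p)^2\rho^2\in(0,1).$$
The stationary law of this chain is $(1-D,D)$, and the average cost is $m$. We write $S_n^*$ for its number of errors, and $\mathbb P_e,\mathbb E_e$ when it starts from $E_0=e$.

## III. Bhattacharyya Converse

For a row vector $w=(w_0,w_1)\ge0$, write $|w|=w_0+w_1$ and $v=w\Pi$. Then
$$v_0v_1=p(1-p)|w|^2+(1-2p)^2w_0w_1. \tag{2}$$
For $w^*=(1-D,D)$ we have $w^*\Pi=(m,1-m)$.

### A. Average Distortion

**Theorem III.1.** Replace the BSSC by any finite-alphabet channel $P_{B_i|B^{i-1},A^i,X^i}$ such that, for each $b^{i-1}$, any two of the laws $P(\cdot|b^{i-1},a^i,x^i)$ have Bhattacharyya coefficient at least $\rho$. From the steady-state start, every code satisfies
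$$\mathbb P\{X_i\ne Y_i\}\ge D,\qquad 1\le i\le n.$$
If equality holds for all $i$, then $P_{Y_i|X_i,Y^{i-1}}$ is the matched BSSC. In particular, uncoded transmission over the matched BSSC is optimal without a cost constraint.

*Proof.* Let
$$Z_i=2\sum_{b^i}\sqrt{\mathbb P\{X_i=0,B^i=b^i\}\,\mathbb P\{X_i=1,B^i=b^i\}},$$
so that $Z_0^2=4D(1-D)$. Given $b^{i-1}$, the laws of $B_i$ under $X_i=0$ and $X_i=1$ are mixtures of channel laws. By joint concavity, their Bhattacharyya coefficient is at least $\rho$. Hence (2) and Minkowski's inequality give
$$Z_i^2\ge\rho^2\big(4p(1-p)+(1-2p)^2Z_{i-1}^2\big). \tag{3}$$
If $Z_{i-1}^2\ge4D(1-D)$, the right side is at least $4\rho^2m(1-m)=4D(1-D)$. Thus $Z_i^2\ge4D(1-D)$ for all $i$. By Cauchy–Schwarz, $Z_i^2\le4\,\mathbb P\{E_i=0\}\,\mathbb P\{E_i=1\}$, and the bound follows.

Equality for all $i$ forces equality in Cauchy–Schwarz, so $\mathbb P\{E_i=1|B^i\}=D$. With $q=\mathbb P\{Y_i=Y_{i-1}|B^{i-1}\}$ we then have
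$$m=\mathbb P\{X_i=Y_{i-1}|B^{i-1}\}=q(1-D)+(1-q)D.$$
So $q=1-p$, and Bayes' rule gives the transition probabilities $\alpha$ and $\beta$. The last claim follows from (1). ∎

Inequality (3) combines two Bhattacharyya relations familiar from polar coding [7]. A posterior error that does not depend on the observations is also a feature of Dolinar's receiver [8]. Note that $-\log\rho$ is the expression $R^{na}(D)=H(m)-H(D)$ of [5], with $H(x)$ replaced by $\frac12\log(x(1-x))$.

### B. Weighted Distortion

To treat excess distortion, we weight each error by a factor that depends on the earlier errors. We track unnormalized weighted posteriors, as in risk-sensitive control [9].

A *move* is a binary kernel $\mathcal K(\sigma|x)$ together with a map $\chi:\{0,1\}\to\{0,1\}$. It describes one step of a code: $x$ stands for $X_i\oplus Y_{i-1}$, and $Y_i=Y_{i-1}\oplus\chi(U_i)$. If $w$ holds the masses of $E_{i-1}=0,1$, then the masses of $E_i=0,1$ on the event $U_i=u$ are
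$$w^u_e=v_x\sum_\sigma\mathcal K(\sigma|x)W(u|\sigma),\qquad x=e\oplus\chi(u).$$

The *plain move* has $\sigma=x$ and $\chi(u)=u$. It gives
$$w^0=(\alpha v_0,(1-\beta)v_1),\qquad w^1=(\beta v_1,(1-\alpha)v_0),$$
with error mass $w^0_1+w^1_1=r\cdot w:=r_0w_0+r_1w_1$. The *reversed move* has $\sigma=1\oplus x$ and $\chi(u)=1\oplus u$. Its error mass is $r_1w_0+r_0w_1$.

For $\tau>0$, define
$$\psi(w)=\frac{\big(\sqrt{(1-D)w_1}-\sqrt{Dw_0}\big)^2}{1-2D},\qquad \Psi(w)=\rho\,\big(\psi(w)-\tau|w|\big)^+ .$$
Both functions are convex and homogeneous of degree one. They lie between $0$ and $C_0|w|$, where $C_0=1/(1-2D)$.

**Lemma III.2.** There are $\tau>0$ and $\delta\in(0,1)$ such that, whenever $|\tilde w_e-w_e|\le\delta w_e$ for $e=0,1$, every move applied to $\tilde w$ satisfies
$$J:=\sum_u\big(\tilde w^u_1-\Psi(\tilde w^u)\big)-r\cdot\tilde w+\Psi(w)\ge0 .$$

*Proof.* We may take $|w|=1$. Since $J$ is concave in $\mathcal K$, only the 16 deterministic moves need checking. First let $\tilde w=w$.

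Put $(p_0,p_1)=(1-p,p)$. For the plain move, substitution gives
$$(1-2D)\psi(w^u)=p_u\rho^2\Big[1-\big(\sqrt{mv_0}+\sqrt{(1-m)v_1}\big)^2\Big].$$
Also $(1-2D)\psi(w)=1-\big(\sqrt{(1-D)w_0}+\sqrt{Dw_1}\big)^2$. Applying $\Pi$ cannot decrease the Bhattacharyya coefficient of $w$ and $w^*$. Therefore
$$\psi(w^u)\le p_u\rho^2\psi(w)\quad\text{for the plain move}. \tag{4}$$

Next, use the identity
$$w_1-\psi(w)=\frac{2\sqrt{D(1-D)w_0w_1}-D|w|}{1-2D}.$$
By (1), every move has $\sum_u\sqrt{w^u_0w^u_1}\ge\rho\sqrt{v_0v_1}$, with equality for the plain move. So the plain move minimizes $\sum_u(w_1^u-\psi(w^u))$. By (4), the minimum is at least $r\cdot w-\rho^2\psi(w)$. Since $\Psi\le\rho\psi$, every move satisfies
$$J\ge(1-\rho)\sum_u\psi(w^u)+\Psi(w)-\rho^2\psi(w). \tag{5}$$
If $\psi(w)>\tau/(1-\rho)$, this gives $J>0$. The remaining $w$ form a set that shrinks to $w^*$ as $\tau\to0$. We examine the moves on this set.

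*Moves other than the plain one.* At $w^*$, a move with a constant encoder or decoder has error mass at least $1-m$. The other three have error masses $D+\kappa(1-2D)$, $1-D-\kappa(1-2D)$ and $1-D$. All of these exceed $D$. Thus $w^0$ and $w^1$ are not both multiples of $w^*$, and $\sum_u\psi(w^u)>0$. By (5) and continuity, $J>0$ when $\tau$ is small.

*The plain move.* At $w^*$ we have $|w^u|=p_u$, so $|w^u|>\rho^2p_u$ when $\tau$ is small. By (4),
$$\psi(w^u)-\tau|w^u|<p_u\rho^2(\psi(w)-\tau).$$
If $\psi(w)>\tau$, this gives $J\ge(1-\rho^2)\Psi(w)>0$. Otherwise $\psi(w^u)<\tau|w^u|$ for both $u$.

Fix such a $\tau$. For each $w$ and each deterministic move, either $J>0$, or the move is plain and $\psi(w^u)<\tau|w^u|$ for both $u$. Both alternatives persist under small changes of $(w,\tilde w)$, and under the second one $J=\Psi(w)\ge0$. Compactness of $\{|w|=1\}$ gives $\delta$. ∎

Put $\xi_i=E_i-r_{E_{i-1}}$. For the uncoded system these are martingale differences.

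**Lemma III.3.** (Weighted Converse) Let $G_1>0$ be a constant, and let each $G_i$ be a function of $E_1,\dots,E_{i-1}$, with $|G_{i+1}-G_i|\le\delta G_i$. Then every code satisfies
$$\mathbb E\sum_{i=1}^nG_i\xi_i\ge0$$
from the steady-state start. From a deterministic start, the left side is at least $-C_0G_1$.

*Proof.* Set $G_0=G_1$. To each $b^i$ attach the vector with entries $\mathbb E[G_i1\{E_i=e,B^i=b^i\}]$, $e=0,1$. Let $\Psi_i$ be the sum of $\Psi$ over these vectors.

Fix $b^{i-1}$, with vector $w$, and define $\tilde w$ in the same way with $G_i$ in place of $G_{i-1}$. Then $|\tilde w_e-w_e|\le\delta w_e$. The source transition at time $i$ is independent of $G_i$ and of the past. So the $G_i$-weighted masses of $X_i\oplus Y_{i-1}$ are $\tilde w\Pi$.

Let $\mathcal K$ be the $G_i$-weighted conditional law of $\sigma_i$ given $X_i\oplus Y_{i-1}$ and $b^{i-1}$. Let $\chi$ be the decoder's rule after $b^{i-1}$. The vectors attached to the two extensions of $b^{i-1}$ are then $\tilde w^0$ and $\tilde w^1$. Summing Lemma III.2 over $b^{i-1}$ gives
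$$\mathbb E[G_i\xi_i]\ge\Psi_i-\Psi_{i-1}.$$
Sum over $i$ and use $\Psi_n\ge0$. In steady state $\Psi_0=0$, and in any case $\Psi_0\le C_0G_1$. ∎

## IV. Coding Theorem

This section shows that the uncoded system is exactly optimal for a whole class of criteria. Write $\Delta f(s)=f(s+1)-f(s)$.

**Theorem IV.1.** (Optimality at Every Blocklength) There is $\eta=\eta(p,D)>0$ with the following property. Let $f:\mathbb Z\to\mathbb R$ be strictly increasing, with
$$e^{-\eta}\le\frac{\Delta f(s+1)}{\Delta f(s)}\le e^\eta\quad\text{for all }s. \tag{6}$$
Then, for every $n$ and every code on the matched BSSC started in steady state,
$$\mathbb Ef(S_n)\ge\mathbb Ef(S_n^*).$$

*Proof.* For an arbitrary $f$, define
$$F_k(s,e)=\mathbb E_ef(s+S_k^*),\qquad g_k(s)=F_k(s+1,1)-F_k(s,0),\qquad g_{-1}=0.$$
Then $F_{k+1}(s,e)=F_k(s,0)+r_eg_k(s)$. This yields, along every error sequence,
$$F_{n-i}(S_i,E_i)-F_{n-i+1}(S_{i-1},E_{i-1})=g_{n-i}(S_{i-1})\,\xi_i. \tag{7}$$
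It also yields the recursion
$$g_{k+1}(s)=(1-r_0)g_k(s)+r_1g_k(s+1)-\kappa g_{k-1}(s+1). \tag{8}$$
Summation by parts gives
$$g_k(s)=\sum_{j\ge0}q_k(j)\Delta f(s+j),\qquad q_k(j)=\mathbb P_1\{S_k^*\ge j\}-\mathbb P_0\{S_k^*>j\}. \tag{9}$$
Since $r_0<r_1$, the two error chains can be coupled monotonically. Hence $q_k\ge0$, and clearly $q_k(0)>0$. Under (6), it follows that $g_k>0$ and $\omega:=g_k(s+1)/g_k(s)\in[e^{-\eta},e^\eta]$.

We next control the dependence on $k$. For $f(s)=s$, (8) gives $g_k=\Gamma_k:=1+\kappa+\dots+\kappa^k$. Put $R_k(s)=g_k(s)/g_{k-1}(s)$ and $\bar R_k=\Gamma_k/\Gamma_{k-1}\ge1$, with $1/R_0=1/\bar R_0=0$. By (8),
$$R_{k+1}(s)=1-r_0+\omega\Big(r_1-\frac{\kappa}{R_k(s+1)}\Big),$$
and $\bar R_k$ obeys the same recursion with $\omega=1$.

Fix $0<\varepsilon<1-\kappa$. If $k=0$, or if $|R_k-\bar R_k|\le\varepsilon$ everywhere, then
$$|R_{k+1}(s)-\bar R_{k+1}|\le e^\eta-1+\frac{e^\eta\kappa\varepsilon}{1-\varepsilon}\le\varepsilon$$
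for small $\eta$. So the bound holds for all $k\ge1$. Choosing $\varepsilon$ and then $\eta$ small, the weights $G_i=g_{n-i}(S_{i-1})/\Gamma_{n-i}$ satisfy the hypothesis of Lemma III.3. By (7),
$$f(S_n)-F_n(0,E_0)=\sum_{i=1}^n\Gamma_{n-i}G_i\xi_i=\sum_{l=1}^n\kappa^{n-l}\sum_{i=1}^lG_i\xi_i .$$
Each inner sum has nonnegative expectation by Lemma III.3. ∎

From a deterministic start with $E_0=e$, the same proof gives
$$\mathbb Ef(S_n)\ge\mathbb E_ef(S_n^*)-C_0\,g_{n-1}(0). \tag{10}$$

Condition (6) includes the risk-sensitive criteria $f(s)=e^{\theta s}/\theta$ with $0<|\theta|\le\eta$. For fully observed control problems, the stability of long-run optimal policies under changes of $\theta$ is studied in [10]. Condition (6) excludes the indicator $1\{s>t\}$, which we treat next.

## V. Excess Distortion of the BSMS(p) over the Matched BSSC

We first record asymptotics for the uncoded system. We then prove the converse near $D$, and finally show that it fails for large thresholds.

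### A. Results on the Uncoded System

The generating function $\mathbb E_ez^{S_k^*}$ is the sum of row $e$ of $M(z)^k$, where
$$M(z)=\begin{pmatrix}1-r_0&r_0z\\1-r_1&r_1z\end{pmatrix}.$$
For $z>0$, let $\mu_+>\mu_-$ be the eigenvalues of $M(z)$, and put $\Lambda(\theta)=\log\mu_+(e^\theta)$. Differentiating the characteristic equation gives
$$\Lambda'(\theta)=\frac12+\frac{\zeta}{2\sqrt{\zeta^2+4r_0(1-r_1)}},\qquad \zeta=r_1e^{\theta/2}-(1-r_0)e^{-\theta/2}. \tag{11}$$
Thus $\Lambda''>0$, $\Lambda'$ maps $\mathbb R$ onto $(0,1)$, and $\Lambda'(0)=D$. The asymptotic variance of the error chain is $D(1-D)(1+\kappa)/(1-\kappa)$, which equals $V$ by (2).

Let $\theta(d)$ solve $\Lambda'(\theta)=d$, and define
$$I(d)=d\,\theta(d)-\Lambda(\theta(d)),\qquad \nu=\nu(k,j)=\frac{e^{-kI(j/k)}}{\sqrt{2\pi k\Lambda''(\theta(j/k))}} .$$
The next lemma is the standard saddle-point expansion [11], applied to this chain.

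**Lemma V.1.** Let $\Phi_k(z)$ be a rational function $\ell(z)$ times a fixed linear combination of the entries of $M(z)^k$. Write $\Phi_k(e^\theta)=a(\theta)\mu_+^k+\tilde a(\theta)\mu_-^k$. Let $\theta=\theta(j/k)$ range over a compact interval for which the circles $|z|=e^\theta$ avoid the poles of $\ell$. Then, uniformly,
$$\frac1{2\pi\mathrm i}\oint_{|z|=e^\theta}\frac{\Phi_k(z)}{z^{j+1}}\,dz=\nu\Big[a+\frac1k\Big(-\frac{a''}{2\Lambda''}+b_1a'+b_0a\Big)+O(k^{-2})\Big]. \tag{12}$$
Here $b_0,b_1$ are bounded functions of $\theta$ determined by $\Lambda$. Moreover, uniformly in $l$,
$$\mathbb P_e\{S_k^*=l\}=O\big(\nu\,e^{\theta(j-l)}\big). \tag{13}$$

*Proof.* Off the positive axis, the two diagonal entries of $M(z)$ have different arguments. By Wielandt's theorem, the spectral radius of $M(z)$ is then smaller than $\mu_+(|z|)$. Up to an error exponentially smaller than $\nu$, only the term $a\mu_+^k$ on a short arc around $e^\theta$ contributes. Laplace's method on that arc gives (12). On the same circle, the average of $|\mathbb E_ez^{S_k^*}|$ is $O(e^{k\Lambda(\theta)}/\sqrt k)$, and Cauchy's formula gives (13). ∎

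For $\Phi_k=\mathbb E_ez^{S_k^*}$, we denote the amplitude $a$ by $c_e$. It is positive by the Perron–Frobenius theorem, and $c_e(0)=1$. For $\theta>0$, inserting $\ell(z)=1/(z-1)$ turns the integral into $\mathbb P_e\{S_k^*>j\}$. Hence, for fixed $d\in(D,1)$ and $t=nd+O(1)$,
$$\mathbb P\{S_n^*>t\}=\Theta\big(n^{-1/2}e^{-nI(d)}\big). \tag{14}$$

### B. Minimum Excess Distortion

**Theorem V.2.** (Converse for Excess Distortion) There are $\gamma>0$ and an integer $L$, depending only on $p$ and $D$, with the following property. For every $n$, every integer $t$ with $|t-nD|\le\gamma n$, and every code on the matched BSSC started in steady state,
$$\mathbb P\{S_n>t\}\ge\mathbb P\{S_n^*>t+L\}.$$

*Proof.* We apply (7) to an indicator minus a large point mass, and stop before the weights cease to vary slowly. The point mass pays for stopping.

We choose, in this order, a small $\theta_1\in(0,\eta/4]$, large integers $K$, $A$ and $N$, and a small $\gamma$. Constants in $O(\cdot)$ depend only on $p,D$ unless a subscript says otherwise. Put
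$$z_0=1+1/A,\qquad\theta_0=\log z_0\le\theta_1,\qquad d_0=\Lambda'(\theta_0),\qquad d_1=\Lambda'(-\theta_1),$$
so that $d_1<D<d_0$. Extend the code arbitrarily to length $n+N$, and take
$$f(s)=1\{s>t+N\}-A\,1\{s=t+N\}.$$
At time $i\le n$, write
$$k=n+N-i\ge N,\qquad j=t+N-S_i,\qquad y=d_0k-j,\qquad e=E_i,\qquad\theta=\theta(j/k).$$
Define
$$\mathsf F_i=F_k(S_i,e)=\mathbb P_e\{S_k^*>j\}-A\,\mathbb P_e\{S_k^*=j\}.$$

Let $T$ be the first time at which $y\le K$, or $j<d_1k$, or $i=n$. For small $\gamma$ and large $n$, we have $T\ge1$. For $i\le T$ we then have $y>K-1$ and $j\ge d_1k-1$. For large $N$, this gives $\theta\in[-2\theta_1,\theta_0]$. We take $\theta_1$ small enough that $c_e\ge3/4$ on this interval.

*Step 1: the weights vary slowly.* For $i\le T$, set $G_{i+1}=g_{k-1}(S_i)$. By (8) and (9),
$$\sum_lq_{k-1}(l)z^l=\frac{\mu_+^k-\mu_-^k}{\mu_+-\mu_-}=\frac{(M(z)^k)_{10}}{1-r_1}.$$
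By (9), $G_{i+1}$ is the coefficient of $z^j$ in $A(z_0-z)$ times this polynomial. The expansion (12) is uniform in $z_0\in[1,2]$ by linearity, and it gives
$$G_{i+1}=A\nu\Big[\frac{z_0-e^\theta}{\mu_+-\mu_-}+O(1/k)\Big]=\frac{A\nu}{k}\,\Omega(j/k)\,\big(y+O(1)\big), \tag{15}$$
where
$$\Omega(d)=\frac{z_0-e^{\theta(d)}}{(d_0-d)(\mu_+-\mu_-)}$$
and the eigenvalues are evaluated at $e^{\theta(d)}$. Apart from the factor $\mu_+-\mu_-$, this is a divided difference of $e^{\theta(d)}$, a smooth function with positive derivative. So $\Omega>0$, and $\log\Omega$ and its derivative are bounded uniformly in $A$.

In one step, $y$ changes by at most $1$ and $j/k$ by $O(1/N)$. The partial derivatives of $kI(j/k)$ in $j$ and $k$ are $\theta$ and $-\Lambda(\theta)$, and both are $O(\theta_1)$. Thus the weights are positive, and consecutive ones have ratio
$$1+O(\theta_1+1/K+1/N).$$
Our choice of constants puts this ratio within $\delta$ of $1$.

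After time $T$, continue with $G_{T+1+l}=(1-\delta)^lG_{T+1}$. Since $|\xi_i|\le1$, Lemma III.3 and (7) give
$$\mathbb E\,\mathsf F_0\le\mathbb E\,\mathsf H,\qquad \mathsf H:=\mathsf F_T+\delta^{-1}G_{T+1}1\{T<n\}. \tag{16}$$

*Step 2: the value at the stopping time.* Let $\mathcal F_T$ be the history of the whole system up to $T$. We claim that
$$\mathsf H\le\mathbb P\{S_n>t\mid\mathcal F_T\}. \tag{17}$$

(a) *Suppose $T=n$.* Then $j<d_0N<N$, so $S_n>t$. Also $\mathsf H\le1$, so (17) holds.

(b) *Suppose $T<n$ and $y\le K$.* Then $\theta_0-\theta=O(K/k)$, so $\theta\ge\theta_0/2$ for large $N$. The value $\mathsf F_T$ is the integral (12) with amplitude
$$a(\theta)=c_e(\theta)\Big(\frac1{e^\theta-1}-A\Big).$$
We have $a(\theta_0)=0$ and $a''(\theta_0)=2c_eA^3+O(A^2)$, and $a'=O(A^2)$ on $[\theta_0/2,\theta_0]$. By (15), $G_{T+1}=O(KA\nu/k)$. Hence
$$\mathsf H=\frac\nu k\Big[-\frac{c_eA^3}{\Lambda''}+O(KA^2)+O_{K,A}(1/N)\Big].$$
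This is negative when $A$ and then $N$ are large, so (17) holds.

(c) *Suppose $T<n$ and $j<d_1k$.* Then $\theta\in[-2\theta_1,-\theta_1]$. By (12), $\mathbb P_e\{S_k^*=j\}\ge\nu/2$. By (15),
$$G_{T+1}/\delta=A\nu\,O(\theta_1+1/N)\le A\nu/4.$$
So $\mathsf H\le1-A\nu/4$.

Given $\mathcal F_T$, the remaining $k$ steps form a code with a deterministic start. If $S_n\le t$, this code makes at most $j$ errors. Let
$$\varphi(s)=\frac2{1+e^{\eta(s-j)}}\ge1\{s\le j\}.$$
Since $|(\log|\varphi'|)'|\le\eta$, the function $-\varphi$ satisfies (6). For this function,
$$g_{k-1}(0)\le\mathbb E_0\varphi(S_{k-1}^*)\le\frac{\mathbb E_e\varphi(S_k^*)}{1-r_1}.$$
Therefore (10) and (13) give
$$\mathbb P\{S_n\le t\mid\mathcal F_T\}\le\Big(1+\frac{C_0}{1-r_1}\Big)\mathbb E_e\varphi(S_k^*)\le O(\nu)\sum_{l\in\mathbb Z}\frac{e^{|\theta|l}}{1+e^{\eta l}} .$$
The sum is $O_{\theta_1}(1)$ because $\theta_1\le|\theta|\le\eta/2$. For large $A$, the right side is at most $A\nu/4$. This proves (17).

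*Step 3: conclusion.* By (16) and (17),
$$\mathbb P\{S_n>t\}\ge\mathbb P\{S^*_{n+N}>t+N\}-A\,\mathbb P\{S^*_{n+N}=t+N\}.$$
At time $0$ we have $\theta=O(\gamma)+o(1)$ as $n\to\infty$. By (12), for $1\le l\le2A$,
$$\frac{\mathbb P\{S^*_{n+N}=t+N+l\}}{\mathbb P\{S^*_{n+N}=t+N\}}=e^{-l\theta}+o(1)\ge\frac12,$$
provided $\gamma$ is small and $n\ge n_0$. Consequently
$$\mathbb P\{S_n>t\}\ge\mathbb P\{S^*_{n+N}>t+N+2A\}\ge\mathbb P\{S_n^*>t+N+2A\}.$$
Take $\gamma<D$ and $L=\max(N+2A,n_0)$. For $n<n_0$, the right side in the theorem is zero. ∎

Let $D^*(n,\epsilon)$ be the least $d$ with $\mathbb P\{S_n^*>nd\}\le\epsilon$.

**Corollary V.3.** Let $P\ge m$, with the system started in steady state.

1. There is $c>0$ such that, for large $n$ and $e^{-cn}\le\epsilon\le1-e^{-cn}$,
$$D^*(n,\epsilon)-L/n\le D^o(n,\epsilon,P)\le D^*(n,\epsilon).$$
2. For fixed $\epsilon\in(0,1)$,
$$D^o(n,\epsilon,P)=D+\sqrt{V/n}\,Q^{-1}(\epsilon)+O(1/n).$$
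3. For fixed $d\in(D,D+\gamma)$, the minimum of $\mathbb P\{S_n>nd\}$ over codes of average cost at most $P$ is $\Theta(n^{-1/2}e^{-nI(d)})$.

*Proof.* The uncoded system has cost $m$, which gives the upper bounds.

For 1), Chernoff's bound gives $c>0$ with $\mathbb P\{|S_n^*-nD|>\gamma n/2\}<e^{-cn}$ for large $n$. So the integer $t^*=nD^*(n,\epsilon)$ is within $\gamma n/2$ of $nD$. By Theorem V.2, every code has
$$\mathbb P\{S_n>t^*-L-1\}\ge\mathbb P\{S_n^*>t^*-1\}>\epsilon.$$
Hence $nD^o\ge t^*-L$.

Part 2) follows from 1) and the Berry–Esseen theorem for Markov chains [12], which here states that
$$\sup_x\big|\mathbb P\{S_n^*>nD+x\sqrt{nV}\}-Q(x)\big|=O(n^{-1/2}).$$
Part 3) follows from Theorem V.2 and (14). ∎

*Remark.* The matching need not be exact. Keep $\Psi$ fixed, perturb the channel parameters $(\alpha,\beta)$ slightly, and recompute $r_0,r_1$. The two alternatives at the end of the proof of Lemma III.2 persist. Also $\Psi(1-D',D')=0$ for the new stationary error rate $D'=r_0/(1-\kappa)$. The later arguments use only Lemma III.3 and $0<r_0<r_1<1$. So Theorems IV.1 and V.2 hold for every BSSC close enough to the matched one, with $D'$ replacing $D$ in the statements and in the steady-state start.

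### C. Large Thresholds

Some restriction on $t$ in Theorem V.2 is necessary. Put
$$z_c=\frac{\alpha}{1-\beta}=\frac{(1-D)(1-m)}{Dm}>1,\qquad d_c=\Lambda'(\log z_c).$$

**Theorem V.4.** We have $D<d_c<1/2$. For every $d\in(d_c,1)$, there is a code with feedback and average cost at most $m$ such that
$$\liminf_{n\to\infty}-\frac1n\log\mathbb P\{S_n>nd\}>I(d).$$

*Proof.* Since $z_c>1$, we have $d_c>D$. By (11), $d_c<1/2$ is equivalent to $r_1z_c<1-r_0$, which reduces to $\alpha(1-\alpha)<\beta(1-\beta)$. The ratio of these two products is $(1-m)^2/m^2<1$.

Divide time into blocks of length $N+1$. In each block, use the plain move for the first $N$ steps. In the last step, use the reversed move if $U_i=0$ throughout those $N$ steps, and the plain move otherwise. Feedback lets the encoder carry this out.

Consider one block, with time counted from its start and initial error $e$. For $z>0$, let
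$$w_{e'}=\mathbb E\big[z^{S_N}1\{E_N=e',\,U_1=\dots=U_N=0\}\big].$$
The vector $w$ is row $e$ of $\big(\Pi\,\mathrm{diag}(\alpha,(1-\beta)z)\big)^N$. Its direction therefore tends to that of the left Perron vector $\bar w$. With $\bar v=\bar w\Pi$,
$$\bar w_1/\bar w_0=(z/z_c)\,\bar v_1/\bar v_0,$$
and $\bar v_1/\bar v_0$ lies between $\bar w_1/\bar w_0$ and $1$. So, for large $N$ and both $e$, we have $w_1>w_0$ if $z>z_c$, and $w_1<w_0$ if $z=1$.

Take $z=e^{\theta(d)}>z_c$, and let $h>0$ satisfy $M(z)h=\mu_+h$. Since $\mu_+>1$ and $\mu_+h_0=h_0+r_0(zh_1-h_0)$, we have $zh_1>h_0$. Reversing the move lowers the weighted error mass by $\kappa(w_1-w_0)$. Hence, for both $e$,
$$\mathbb E\big[z^{S_{N+1}}h_{E_{N+1}}\big]=\mu_+^{N+1}h_e-\kappa(zh_1-h_0)(w_1-w_0)<\mu_+^{N+1}h_e .$$
Iterating over blocks gives $\mathbb Ez^{S_n}=O(\mu^n)$ for some $\mu<\mu_+$. Chernoff's bound then gives an exponent of at least $d\,\theta(d)-\log\mu>I(d)$.

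It remains to check the cost. A plain move costs $1\{X_i=Y_{i-1}\}$, and a reversed move costs $1\{X_i\ne Y_{i-1}\}$. By the case $z=1$ above, given that a reversal occurs, the second has the smaller expectation. So the expected cost of each step is at most
$$\mathbb P\{X_i=Y_{i-1}\}=1-p-(1-2p)\mathbb P\{E_{i-1}=1\}\le m,$$
where the last inequality is Theorem III.1. ∎

## VI. Conclusions

The BSMS(p) and its matched BSSC attain a Bhattacharyya bound with equality, so uncoded transmission is optimal among symbol-by-symbol codes without a cost constraint. From the steady-state start, it is exactly optimal for average distortion and for increasing criteria with slowly varying increments. For excess distortion near $D$, it is optimal up to a bounded number of errors. Above $d_c$, it is exponentially suboptimal.

The constants $\eta$, $\gamma$ and $L$ are not evaluated here. The optimal exponent beyond $D+\gamma$, and the case $P<m$, remain open.
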